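\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Policy Gradient Escapes Saddle Points\\ on Its Own Sampling Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study policy optimization in reinforcement learning with an unknown model. Guarantees of reaching a second-order stationary point (SOSP) of the value function usually rely on Hessian estimates, on injected noise, or on an assumption that the sampling noise is non-degenerate. We show that softmax and Gaussian policies with linear features need none of these. In every finite-horizon problem with bounded costs, the standard deviation of the leave-one-out REINFORCE estimate along any direction is at least a fixed multiple of the curvature along that direction. From this we prove that REINFORCE, with a constant step size and averaged output, finds an $\epsilon$-SOSP from any initial point with $\tilde O(\epsilon^{-3.5})$ trajectories, independently of the dimension. The best earlier bound for plain policy gradient was $\tilde O(\epsilon^{-4.5})$, under a uniformly positive definite Fisher matrix. We also show that the exponent $3.5$ is exact for this algorithm. For general smooth policies the same rate holds with an extra curvature tolerance, which vanishes away from singular points of the parameterization.
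\end{abstract}

\section{Introduction}

Reinforcement learning (RL) looks for a good policy in a Markov decision process (MDP) using only sampled trajectories. When the state space is large, one fixes a parametric family of policies and runs stochastic gradient descent (SGD) on the expected cost. The basic algorithm of this kind is REINFORCE \cite{williams}. In a common version, a few trajectories are drawn in each iteration and each is compared with the average of the others \cite{kool}. This version is also used to fine-tune language models \cite{ahmadian}.

The expected cost is not convex, so a small gradient may indicate a saddle point or a local maximum. SGD avoids such traps when its noise is bounded below in the unstable directions \cite{pemantle,daneshmand}. In RL this has been assumed outright \cite{mu}, derived from a uniform lower bound on the Fisher information matrix \cite{zhang,yang}, or enforced by adding noise \cite{konda}. A uniform Fisher bound fails for softmax policies, whose Fisher matrix vanishes as they become deterministic. For Gaussian policies it fails whenever some feature direction is seldom visited.

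Maniyar, Mondal, Prashanth and Bhatnagar \cite{maniyar} bypass noise conditions by estimating the Hessian. Their cubic-regularized policy Newton algorithm finds an $\epsilon$-second-order stationary point ($\epsilon$-SOSP) with $O(\epsilon^{-3.5})$ trajectories. This leaves open the question that motivates their work: does policy gradient need help to avoid saddle points? For the standard linear policies we show that it does not, and that it attains the rate of \cite{maniyar} up to logarithmic factors. The reason lies in the likelihood ratio formula for the Hessian on which their algorithm is built. The same scores appear in that formula and in the gradient estimate, so curvature forces noise.

Our contributions are the following.\\[0.5ex]
\textit{(a) Curvature forces noise:} For softmax and Gaussian policies with linear features, in any MDP with bounded costs, we prove that $|u^\top\nabla^2J\,u|\le C\sqrt{\Var(u^\top g)}$ for all parameters and unit vectors $u$. Here $J$ is the expected cost and $g$ is the gradient estimate. The constant does not depend on the dimension, the transition kernel or the conditioning of the features.\\[0.5ex]
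\textit{(b) Non-asymptotic convergence:} With a constant step size and any initial point, REINFORCE finds an $\epsilon$-SOSP with $\tilde O(\epsilon^{-3.5})$ trajectories. The theorem covers every policy that satisfies the assumptions of \cite{maniyar}, with one explicit extra term in the curvature bound. This term is zero for the linear policies above. It is also zero where the Fisher matrix is well conditioned, and it is small for wide two-layer networks.\\[0.5ex]
\textit{(c) Sharpness:} The exponent $3.5$ cannot be improved for this algorithm, even for first-order stationarity in dimension one. Two examples show that neither the baseline nor the extra term can be dropped in general.

\paragraph{Related work.}
The standard bound for plain policy gradient is $\tilde O(\epsilon^{-4})$ trajectories for a first-order stationary point \cite{yuan}. For an $\epsilon$-SOSP, Zhang et al.\ \cite{zhang} obtain $\tilde O(\epsilon^{-9})$ with periodically enlarged steps, and Yang et al.\ \cite{yang} obtain $\tilde O(\epsilon^{-4.5})$. Both assume a uniformly positive definite Fisher matrix. Mu and Klabjan \cite{mu} treat biased estimates and assume the noise condition. Variance-reduced Newton methods reach $\tilde O(\epsilon^{-3})$ by using Hessian information \cite{khorasani,sun}. We do not improve on that exponent, and our lower bound shows that the plain algorithm cannot match it. Furmston et al.\ \cite{furmston} observed that the policy Hessian simplifies for linear softmax and Gaussian policies.

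Two results on SGD are closest to ours. Daneshmand et al.\ \cite{daneshmand} prove an inequality like (a) for learning half-spaces, and deduce a polynomial rate with a larger exponent. Fang, Lin and Zhang \cite{fang} prove the rate $\tilde O(\epsilon^{-3.5})$ when the noise is dispersive, the sample gradients are Lipschitz and the sampling law is fixed. In RL the noise may be discrete and degenerate, and its law moves with the parameter. Our descent estimate (Lemma~\ref{lem:descent}) adapts their splitting of the Hessian into positive and negative parts. Our escape estimate (Lemma~\ref{lem:escape}) needs a different argument. It combines the comparison of two runs from Jin et al.\ \cite{jin} with a small change of measure, in the spirit of Chatterjee's method for lower bounds on fluctuations \cite{chatterjee}.

Section~\ref{sec:framework} sets up the problem and Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:main} states the main results and Section~\ref{sec:limits} shows their limits. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusions} concludes.

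\section{Policy gradient framework}
\label{sec:framework}

Consider an MDP with measurable state and action spaces, cost $c(s,a)$, discount factor $\gamma\in(0,1]$ and horizon $H$. The initial law and the transition kernel are arbitrary and unknown. A policy is a positive density $\pi(a|s;\theta)$ with respect to a fixed measure on actions, where $\theta\in\mathbb R^d$. The trajectory $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$ then has density $p(\tau;\theta)=\prod_h\pi(a_h|s_h;\theta)$ with respect to a measure that does not depend on $\theta$. We wish to minimize
\[
J(\theta):=\E[\G(\tau)],\qquad \G(\tau):=\sum_{h=0}^{H-1}\gamma^hc(s_h,a_h).
\]
The score and the Fisher matrix are $S(\theta;\tau):=\nabla\log p(\tau;\theta)$ and $F(\theta):=\E[SS^\top]$. We write $\norm\cdot$ for the Euclidean and operator norms, and $\norm X_q:=(\E\norm X^q)^{1/q}$ for a random vector $X$.

\begin{assumption}[Bounded costs]\label{a1}
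$|c(s,a)|\le K$ for all $s,a$.
\end{assumption}

\begin{assumption}[Regular parameterization]\label{a2}
For all $s,a,\theta$ we have $\norm{\nabla^2\log\pi(a|s;\theta)}\le L_1$. When $a\sim\pi(\cdot|s;\theta)$, we have $\norm{\nabla\log\pi(a|s;\theta)}_q\le G\sqrt q$ for all $q\ge2$.
\end{assumption}

\begin{assumption}[Lipschitz Hessian]\label{a3}
For all $s,a$, the map $\theta\mapsto\nabla^2\log\pi(a|s;\theta)$ is $L_2$-Lipschitz.
\end{assumption}

These are the assumptions of \cite{maniyar}, except that the score need not be bounded. This admits Gaussian policies. Throughout, we fix
\[
B:=KH,\qquad \Gamma\ge\max\{G\sqrt H,\ \sqrt{HL_1},\ (HL_2)^{1/3}\},\qquad \rho:=B\Gamma^3 .
\]

\begin{proposition}\label{prop:smooth}
Under Assumptions~\ref{a1}--\ref{a3},
\begin{equation}\label{eq:derivs}
\nabla J=\E[\G S],\qquad \nabla^2J=\E[\G\,(SS^\top+\nabla S)].
\end{equation}
Moreover $\norm{\nabla^2J}\le2B\Gamma^2$, and $\nabla^2J$ is $C\rho$-Lipschitz for an absolute constant $C$.
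\end{proposition}
\begin{proof}See Section~\ref{pf:basic}.\end{proof}

The formulas \eqref{eq:derivs} are standard \cite{furmston,maniyar}. To use them, we compare the first and second derivatives of the policy along a unit vector $u$:
\[
\psi_h:=\frac{u^\top\nabla\pi(a_h|s_h;\theta)}{\pi(a_h|s_h;\theta)},\qquad
\chi_h:=\frac{u^\top\nabla^2\pi(a_h|s_h;\theta)\,u}{\pi(a_h|s_h;\theta)} .
\]

\begin{definition}[\textbf{Excess curvature}]
The excess curvature of the parameterization at $\theta$ is
\[
\kappa(\theta):=\sup_{\norm u=1}\Big[\Big(\sum_h\E\chi_h^2\Big)^{1/2}-\Gamma\Big(\sum_h\E\psi_h^2\Big)^{1/2}\Big]_+ .
\]
\end{definition}

Thus $\kappa(\theta)>0$ only if, in some direction, the policy changes at second order while hardly changing at first order.

\begin{proposition}\label{prop:examples}
The following hold in every MDP.
\begin{enumerate}
\item[(i)] Let the action set be finite and $\pi(a|s;\theta)\propto\exp(\theta^\top\phi(s,a))$ with $\norm\phi\le G_0$. Then Assumptions~\ref{a2}--\ref{a3} hold, $\Gamma=2G_0\sqrt H$ is admissible, and $\kappa\equiv0$.
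\item[(ii)] The same holds for $\pi(\cdot|s;\theta)=\mathcal N(X(s)\theta,I)$ if each $X(s)$ has Frobenius norm at most $G_0$.
\item[(iii)] For a softmax policy whose logits satisfy $\norm{\nabla f_\theta}\le G_0$ and $\norm{\nabla^2f_\theta}\le\kappa_0$, we have $\kappa\le\kappa_0\sqrt H$ whenever $\Gamma\ge2G_0$.
\item[(iv)] Under Assumption~\ref{a2}, $\kappa(\theta)=0$ at every $\theta$ with $\Gamma^2\lambda_{\min}(F(\theta))\ge H(4G^2+L_1)^2$.
\end{enumerate}
\end{proposition}
\begin{proof}See Section~\ref{pf:basic}.\end{proof}

\section{Policy gradient algorithm}
\label{sec:algorithm}

Fix an integer $n\ge2$, for instance $n=2$. Given independent trajectories $\tau_1,\dots,\tau_n$ drawn with parameter $\theta$, the leave-one-out estimate \cite{kool} is
\begin{equation}\label{eq:g}
g(\theta):=\frac1n\sum_{i=1}^n\Big(\G(\tau_i)-\frac1{n-1}\sum_{j\ne i}\G(\tau_j)\Big)S(\theta;\tau_i).
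\end{equation}
Let $Q_\theta$ be its law and $\Sigma(\theta)$ its covariance matrix.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: REINFORCE with averaged output}\\
\textbf{Input:} initial parameter $\theta_0$, step size $\eta$, block length $T$, number of blocks $m$.
\begin{enumerate}
\item For $k=0,\dots,mT-1$: draw $n$ trajectories with parameter $\theta_k$, compute $g_k$ by \eqref{eq:g}, and set $\theta_{k+1}=\theta_k-\eta g_k$.
\item Pick $i$ uniformly from $\{0,\dots,m-1\}$.
\end{enumerate}
\textbf{Output:} $\bar\theta=\frac1T\sum_{k=iT}^{(i+1)T-1}\theta_k$.
\end{minipage}}
\end{center}

The blocks serve only to define the output and do not affect the iterates. In the next lemma, $\mathcal W(Q,Q')^2$ is the minimum of $\E\norm{g-g'}^2$ over all couplings of $g\sim Q$ and $g'\sim Q'$.

\begin{lemma}\label{lem:estimator}
Under Assumptions~\ref{a1}--\ref{a3}, we have $\E g(\theta)=\nabla J(\theta)$. For all $q\ge2$ and an absolute constant $C$,
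\[
\norm{g(\theta)}_q\le2B\Gamma q^{3/2},\qquad
\mathcal W(Q_\theta,Q_{\theta'})^2\le CnB^2\Gamma^3\norm{\theta-\theta'} .
\]
\end{lemma}
\begin{proof}See Section~\ref{pf:basic}.\end{proof}

The last bound has the first power of $\norm{\theta-\theta'}$, because two nearby policies occasionally produce entirely different trajectories. For Lipschitz sample gradients under a fixed sampling law one would have the second power.

\section{Main results}
\label{sec:main}

\begin{definition}[\textbf{$\epsilon$-second-order stationary point}]
A parameter $\theta$ is an $\epsilon$-SOSP if $\norm{\nabla J(\theta)}\le\epsilon$ and $\lambda_{\min}(\nabla^2J(\theta))\ge-\sqrt{\rho\epsilon}$.
\end{definition}

Our first result takes the place of the usual noise assumption.

\begin{theorem}[\textbf{\textit{Curvature forces noise}}]\label{thm:noise}
Under Assumptions~\ref{a1}--\ref{a3}, for every $\theta$ and every unit vector $u$,
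\[
|u^\top\nabla^2J(\theta)\,u|\le3n\Gamma\sqrt{u^\top\Sigma(\theta)\,u}+B\kappa(\theta).
\]
\end{theorem}
\begin{proof}See Section~\ref{pf:noise}.\end{proof}

Along a direction of curvature $-\sqrt\epsilon$, this guarantees a variance of order $\epsilon$ only, while other directions may have variance of order one. The next theorem shows that this is enough.

\begin{theorem}[\textbf{\textit{Convergence to an SOSP}}]\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold. There is a constant $C_0$, depending only on $n$, with the following property. Let $\bar\epsilon:=\epsilon/(B\Gamma)$ and $\delta$ lie in $(0,\frac12]$, and set
\begin{equation}\label{eq:params}
\ell=C_0\log\frac1{\bar\epsilon\delta},\quad
T=\Big\lceil\frac{\ell^{13}}{\delta^3\bar\epsilon^{2}}\Big\rceil,\quad
m=\Big\lceil\frac{\ell^{6}}{\delta^3\bar\epsilon^{3/2}}\Big\rceil,\quad
\eta=\frac{\ell}{B\Gamma^2\sqrt{\bar\epsilon}\,T}.
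\end{equation}
Then for every $\theta_0$, with probability at least $1-\delta$, the output of Algorithm 1 satisfies
\[
\norm{\nabla J(\bar\theta)}\le\epsilon
\qquad\text{and}\qquad
\lambda_{\min}(\nabla^2J(\bar\theta))\ge-\sqrt{\rho\epsilon}-2B\bar\kappa ,
\]
where $\bar\kappa:=\sup\{\kappa(\theta):\norm{\theta-\bar\theta}\le\sqrt{\epsilon/\rho}\}$. The algorithm uses $nmT=\tilde O\big(\delta^{-6}(B\Gamma/\epsilon)^{7/2}\big)$ trajectories, a number that does not depend on $d$.
\end{theorem}
\begin{proof}See Section~\ref{pf:main}.\end{proof}

Combining this with Proposition~\ref{prop:examples} gives the following.

\begin{corollary}\label{cor}
Fix $n$ and $\delta$. For a linear softmax or Gaussian policy as in Proposition~\ref{prop:examples}(i)--(ii), in every MDP with bounded costs and from every initial point, Algorithm 1 outputs an $\epsilon$-SOSP with probability at least $1-\delta$ using $\tilde O\big((KG_0H^{3/2}/\epsilon)^{7/2}\big)$ trajectories.
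\end{corollary}

\begin{remark}[Nonlinear policies]
Under the Fisher assumption of \cite{zhang,yang}, Proposition~\ref{prop:examples}(iv) gives $\kappa\equiv0$ for a large enough $\Gamma$. Theorem~\ref{thm:main} needs this only near the output. Hence the algorithm can linger at a strict saddle only where the Fisher matrix is nearly singular. As another example, take the logits $f_\theta(x)=w^{-1/2}\sum_{j=1}^w\pm\tanh(\theta_j^\top x)$, with fixed signs and inputs $\norm{x(s,a)}\le1$. Proposition~\ref{prop:examples}(iii) gives $\kappa\le\sqrt{H/w}$ on the whole parameter space, so width $w$ of order $1/\epsilon$ suffices for an $O(\epsilon)$-SOSP.
\end{remark}

\begin{remark}[Confidence level]
Theorem~\ref{thm:main} holds for every $\theta_0$. Use the parameters for $\delta=\frac12$ and run $j$ times as long. By the Markov property, some block average satisfies the conclusion with probability at least $1-2^{-j}$.
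\end{remark}

\begin{remark}[One trajectory per step]
Suppose that $\G\ge B/n$ always, which can be arranged by adding a constant to the costs. Then both theorems also hold for the original estimate $g=\G S$. Indeed, with $Y=u^\top S$, the Cauchy--Schwarz inequality gives $\Var(\G Y)\,\E Y^2\ge(\E[\G Y^2])^2\ge(B/n)^2(\E Y^2)^2$. This implies \eqref{eq:var} below, and the other arguments are unchanged.
\end{remark}

\section{Limits of plain policy gradient}
\label{sec:limits}

The rate of Corollary~\ref{cor} is exact for Algorithm 1, up to logarithmic factors.

\begin{theorem}[\textbf{\textit{Lower bound}}]\label{thm:lower}
Fix $n\ge2$. There are $\epsilon_0,\delta_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $\ell=\log(1/\epsilon)$. Let $\eta\le\ell^{-6}$ and $mT\le\epsilon^{-7/2}\ell^{-4}$. Then there is an MDP with $H=1$, $K=7$ and policy $\mathcal N(\theta,1)$ on which Algorithm 1, started at $\theta_0=0$, has $|J'(\bar\theta)|>\epsilon$ with probability at least $\delta_0$.
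\end{theorem}
\begin{proof}See Section~\ref{pf:lower}.\end{proof}

\begin{example}[The baseline matters]
Let $H=1$, $\pi(a;\theta)\propto e^{\theta a}$ on $\{-1,0,1\}$, $c(0)=1$ and $c(\pm1)=0$. Then $J(\theta)=(1+2\cosh\theta)^{-1}$ and $J''(0)=-2/9$. At $\theta=0$ the estimate $\G S=c(a)a$ is identically zero. Without a baseline or a shift of the costs, REINFORCE stays at this global maximum forever.
\end{example}

\begin{example}[The excess curvature matters]
Let $H=1$, with two actions, logits $(\kappa_0\cos\theta,0)$ for some $\kappa_0\in(0,1]$, and costs $(1,0)$. At $\theta=0$ every score vanishes, so Algorithm 1 never moves, although $J''(0)\le-\kappa_0/6$. Since $\kappa\le\kappa_0$, the term $2B\bar\kappa$ in Theorem~\ref{thm:main} has the right order.
\end{example}

Like any SOSP guarantee, ours does not exclude regions where both the gradient and the Hessian are small, such as nearly deterministic softmax policies.

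\section{Convergence proofs}
\label{sec:proofs}

Replacing $\theta$ by $\Gamma\theta$ and $c$ by $c/B$ divides the $j$-th derivative of $J$ by $B\Gamma^j$, divides $\kappa$ by $\Gamma^2$, and multiplies $\eta$ by $B\Gamma^2$. Except in the proofs of Proposition~\ref{prop:examples} and Theorem~\ref{thm:lower}, we therefore take $B=\Gamma=1$. Then
\[
|\G|\le1,\qquad HG^2\le1,\qquad HL_1\le1,\qquad HL_2\le1,\qquad \bar\epsilon=\epsilon .
\]
The letter $C$ denotes a constant that depends at most on $n$ and may change between occurrences. Appendix~\ref{app} lists the standard inequalities that we use.

\subsection{Proofs of Propositions~\ref{prop:smooth}--\ref{prop:examples} and Lemma~\ref{lem:estimator}}
\label{pf:basic}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Along a line, the first three derivatives of $\pi(a|s;\cdot)$ are bounded by $\pi$ times a cubic polynomial in $\norm{\nabla\log\pi}$; the third exists almost everywhere. By Assumption~\ref{a2}, the integrals of these bounds over $a$ are bounded uniformly in $\theta$. Fubini's theorem thus lets us differentiate $\int\pi=1$ twice. Since $\chi_h=\psi_h^2+u^\top\nabla^2\log\pi\,u$, we obtain
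\begin{equation}\label{eq:mart}
\E_h\psi_h=\E_h\chi_h=0,\qquad \E_h\psi_h^2\le L_1,\qquad u^\top Fu=\sum_h\E\psi_h^2 ,
\end{equation}
where $\E_h$ conditions on the trajectory up to $s_h$. So $S$ is a sum of martingale differences, and \eqref{eq:burk} gives
\begin{equation}\label{eq:S}
\norm S_q\le q\sqrt H\,G\sqrt q\le q^{3/2}.
\end{equation}
We have $\nabla p=pS$ and $\nabla^2p=p(SS^\top+\nabla S)$, where $\norm{\nabla S}\le1$ and $\nabla S$ is $1$-Lipschitz. Along a unit-speed line, the derivative of $\nabla^2p$ has norm at most $p(\norm S^3+3\norm S+1)$. By \eqref{eq:S}, its integral over $\tau$ is at most an absolute constant. Fubini's theorem now gives \eqref{eq:derivs} and the Lipschitz bound. Finally, $\norm{\nabla^2J}\le\norm F+1\le2$ by \eqref{eq:mart}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
For a softmax policy with logits $f$, the score is $\nabla f-\E_h\nabla f$, and differentiating once more gives
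\[
\chi_h=(\psi_h^2-\E_h\psi_h^2)+\big(u^\top\nabla^2f\,u-\E_h[u^\top\nabla^2f\,u]\big).
\]
Since $|\psi_h|\le2G_0$, we get $(\E_h\chi_h^2)^{1/2}\le2G_0(\E_h\psi_h^2)^{1/2}+\kappa_0$. Minkowski's inequality over $h$ and the trajectory yields (iii).

For linear logits, $\kappa_0=0$. The second and third derivatives of $-\log\pi$ are the second and third central moments of $\phi$, so we may take $G=2G_0$, $L_1=G_0^2$ and $L_2=2G_0^3$. This proves (i).

In (ii), the score is $X^\top(a-X\theta)$, so we may take $G=G_0$, $L_1=G_0^2$ and $L_2=0$. Given $s_h$, the variable $\psi_h$ is a centered Gaussian and $\chi_h=\psi_h^2-\E_h\psi_h^2$. Hence $\E_h\chi_h^2=2(\E_h\psi_h^2)^2\le2G_0^2\,\E_h\psi_h^2$.

Part (iv) follows from \eqref{eq:mart} and $\norm{\chi_h}_2\le\norm{\psi_h}_4^2+L_1\le4G^2+L_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimator}]
Unbiasedness follows from \eqref{eq:derivs}, independence and $\E S=0$. The moment bound follows from $\norm g\le\frac2n\sum_i\norm{S(\theta;\tau_i)}$ and \eqref{eq:S}.

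Let $D=\norm{\theta-\theta'}$. If $D\ge1$, any coupling proves the last claim, so assume $D<1$. Write $\omega=(\tau_1,\dots,\tau_n)$, with density $P_\theta$. For fixed $\omega$, the map $\theta\mapsto g(\theta;\omega)$ is $2$-Lipschitz. A maximal coupling of $\omega\sim P_\theta$ and $\omega'\sim P_{\theta'}$, together with \eqref{eq:maxc}, gives
\[
\E\norm{g(\theta;\omega)-g(\theta';\omega')}^2\le8D^2+4\int\norm{g(\theta;\cdot)}^2\,|P_\theta-P_{\theta'}| .
\]
Integrate $\nabla P_x=P_x\sum_iS(x;\tau_i)$ along the segment from $\theta$ to $\theta'$. The last integral is then at most
\[
D\sup_x\E_x\Big[(\norm{g(x)}+2)^2\sum_i\norm{S(x;\tau_i)}\Big]\le CnD.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}
\label{pf:noise}

\begin{proof}
Expanding the square of $u^\top S=\sum_h\psi_h$ gives
\[
Z:=u^\top(SS^\top+\nabla S)u=\sum_h\chi_h+2\sum_h\psi_h\sum_{i<h}\psi_i .
\]
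By \eqref{eq:mart}, both outer sums consist of martingale differences. The first has $L^2$ norm at most $\sqrt{u^\top Fu}+\kappa$, by the definition of $\kappa$. For the second,
\[
\E\Big(\sum_h\psi_h\sum_{i<h}\psi_i\Big)^2\le L_1\sum_h\E\Big(\sum_{i<h}\psi_i\Big)^2\le HL_1\,u^\top Fu\le u^\top Fu .
\]
Since $\E Z=0$, formula \eqref{eq:derivs} yields
\begin{equation}\label{eq:hess}
|u^\top\nabla^2J\,u|=|\E[(\G-J)Z]|\le\sqrt{\Var\G}\,\big(3\sqrt{u^\top Fu}+\kappa\big).
\end{equation}

Next, let $X_i=\G(\tau_i)-J$ and $Y_i=u^\top S(\theta;\tau_i)$. Both are centered, and
\[
u^\top g=\frac1n\sum_iX_iY_i-\frac1{n(n-1)}\sum_{i<j}(X_iY_j+X_jY_i).
\]
Each term $X_iY_j+X_jY_i$ has conditional mean zero given any one trajectory. These terms are therefore uncorrelated with each other and with the first sum. Each has variance $2\,\E X_1^2\,\E Y_1^2+2(\E X_1Y_1)^2$. Consequently
\begin{equation}\label{eq:var}
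u^\top\Sigma u\ge n^{-2}\,\Var(\G)\,u^\top Fu .
\end{equation}
The theorem follows from \eqref{eq:hess}, \eqref{eq:var} and $\Var\G\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

Write $\xi=g-\nabla J$ for the noise. We have shown that, for some $M\ge1$ depending only on $n$:
\begin{enumerate}
\item[(F1)] $|J|\le1$, $\norm{\nabla^2J}\le2$, and $\nabla^2J$ is $M$-Lipschitz;
\item[(F2)] $\E\xi=0$, and $\norm g_q$ and $\norm\xi_q$ are at most $4q^{3/2}$ for $q\ge2$;
\item[(F3)] $\mathcal W(Q_x,Q_{x'})^2\le M\norm{x-x'}$;
\item[(F4)] $-u^\top\nabla^2J(x)u\le M\norm u\,\norm{\Sigma(x)^{1/2}u}+\kappa(x)\norm u^2$ for all $x$ and $u$.
\end{enumerate}
Nothing else is used, so the proof applies to any stochastic gradient method with these properties. Set
\[
t:=\eta T=\ell/\sqrt\epsilon,\qquad r:=\delta\sqrt\epsilon/\ell^2 .
\]
The constants $C$ below do not depend on $C_0$. We choose $C_0$ last, so $\ell$ is as large as we need. From \eqref{eq:params},
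\begin{equation}\label{eq:rel}
tr=\frac\delta\ell,\qquad \frac{t\eta\ell^6}{r^2}\le\frac\delta\ell,\qquad \frac t{r^2m}\le\frac\delta\ell,\qquad \eta\le\frac12,\qquad T\le e^{\ell/10}.
\end{equation}

The plan is as follows. Near a saddle point, the iterates leave a small ball within $T$ steps with constant probability (Lemma~\ref{lem:escape}). Leaving a small ball this quickly lowers $J$ on average (Lemma~\ref{lem:descent}). Since $J$ is bounded, both situations are rare.

Call $x_0$ a \emph{trap} if, with $\mathcal B$ the closed ball of radius $3r$ around $x_0$,
\[
\mu:=-\lambda_{\min}(\nabla^2J(x_0))\ge\tfrac12\sqrt\epsilon+2\sup_{\mathcal B}\kappa .
\]
For a trap $x_0$, let $A=\nabla^2J(x_0)$ and let $v$ be a unit vector with $Av=-\mu v$. Put
\[
R:=(A+\mu I)^{1/2},\qquad \alpha:=\frac1{8M\sqrt T},
\]
and note that $Rv=0$. We first change the sampling law so that it pushes the iterate along $v$, by an amount too small to detect in $T$ steps.

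\begin{lemma}\label{lem:tilt}
Let $x_0$ be a trap. For every $x\in\mathcal B$ there are a law $Q'_x$ and a vector $y_x$ with $\norm{y_x}\le1$ such that
\[
\mathrm{KL}(Q'_x\,\|\,Q_x)\le\frac1{16T},\qquad \mathcal W(Q'_x,Q_x)^2\le C\alpha,
\]
and the mean of $Q'_x$ is within distance $C\alpha\mu/\ell^3$ of $\nabla J(x)-\alpha\mu v-\alpha\sqrt{2\mu}\,Ry_x$.
\end{lemma}

\begin{proof}
Write $\Sigma=\Sigma(x)$. On $\mathcal B$ we have $\norm{\nabla^2J(x)-A}\le3Mr\le\sqrt\epsilon/4$ and $\sqrt\epsilon/4+\kappa(x)\le\mu/2$. Since $-u^\top Au=\mu\norm u^2-\norm{Ru}^2$, property (F4) gives
\[
\tfrac\mu2\norm u^2\le M\norm u\,\norm{\Sigma^{1/2}u}+\norm{Ru}^2\qquad\text{for all }u .
\]
Solving this quadratic inequality for $\norm u$, we get
\[
\mu\norm u\le2M\norm{\Sigma^{1/2}u}+\sqrt{2\mu}\,\norm{Ru}.
\]
The right side is the support function of the compact convex set $\{2M\Sigma^{1/2}z+\sqrt{2\mu}Ry:\norm z,\norm y\le1\}$. This set therefore contains the centered ball of radius $\mu$. In particular,
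\[
-\mu v=2M\Sigma^{1/2}z+\sqrt{2\mu}\,Ry_x
\]
for some $z,y_x$ of norm at most one. Let $\zeta=2M\langle(\Sigma^{1/2})^\dagger z,\xi\rangle$, where $\dagger$ denotes the pseudoinverse. Then
\[
\norm\zeta_2\le2M,\qquad \E[\zeta\xi]=2M\Sigma^{1/2}z=-\mu v-\sqrt{2\mu}\,Ry_x .
\]

Let $\zeta_0=\zeta\mathbf 1\{|\zeta|\le1/(2\alpha)\}$. Define $Q'_x$ by the density $1+\alpha(\zeta_0-\E\zeta_0)\ge0$ with respect to $Q_x$. The KL divergence is at most the $\chi^2$ divergence, which is at most $4M^2\alpha^2=1/(16T)$. By \eqref{eq:maxc},
\[
\mathcal W(Q'_x,Q_x)^2\le2\alpha\,\E\big[\norm\xi^2|\zeta_0-\E\zeta_0|\big]\le C\alpha .
\]
The mean of $Q'_x$ is $\nabla J(x)+\alpha\E[\zeta_0\xi]$. Chebyshev's inequality gives $\Prob(\zeta\ne\zeta_0)\le1/(4T)$. By H\"older's inequality,
\[
\norm{\E[(\zeta-\zeta_0)\xi]}\le\norm\zeta_2\norm\xi_4(4T)^{-1/4}\le C\sqrt\epsilon/\ell^3\le C\mu/\ell^3.\qedhere
\]
\end{proof}

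\begin{lemma}\label{lem:escape}
Let $(x_k)$ be the iterates of Algorithm 1 started at a trap $x_0$. With probability at least $1/3$, we have $x_k\notin\mathcal B$ for some $k\le T$.
\end{lemma}

\begin{proof}
Let $(x'_k)$ also start at $x_0$ and use gradient estimates $g'_k\sim Q'_{x'_k}$, where $Q'_x:=Q_x$ outside $\mathcal B$. By the chain rule for KL divergence and Pinsker's inequality, the laws of $(x_k)_{k\le T}$ and $(x'_k)_{k\le T}$ differ by at most $\sqrt{1/32}<0.2$ in total variation. It suffices to couple the two chains so that, with probability at least $0.9$, one of them leaves $\mathcal B$ by time $T$. The first chain then leaves with probability at least $(0.9-0.2)/2>1/3$.

At each step, draw $(g_k,g'_k)$ from a coupling that attains $\mathcal W$. (These couplings can be chosen measurably \cite[Corollary 5.22]{villani}; in Lemma~\ref{lem:tilt}, take the pair $(z,y_x)$ of least norm.) Let $D_k=x'_k-x_k$ and $y_k=y_{x'_k}$. While both chains are in $\mathcal B$, Lemma~\ref{lem:tilt} and $Av=-\mu v$ give
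\[
D_{k+1}+\alpha v=(I-\eta A)(D_k+\alpha v)+\eta\alpha\sqrt{2\mu}\,Ry_k+\eta e_k+\eta\nu_k .
\]
Here $e_k$ is determined by the past $\mathcal F_k$, and $\E[\nu_k|\mathcal F_k]=0$. By (F1), (F3), Lemma~\ref{lem:tilt} and the triangle inequality for $\mathcal W$,
\begin{equation}\label{eq:errs}
\norm{e_k}\le3Mr\norm{D_k}+C\alpha\mu/\ell^3,\qquad
\E[\norm{\nu_k}^2|\mathcal F_k]\le C(\norm{D_k}+\alpha).
\end{equation}

We now divide by the growth along $v$. Let
\[
\beta=1+\eta\mu,\qquad \tilde R=\sqrt{\eta/\beta}\,R,\qquad W=(I-\eta A)/\beta=I-\tilde R^2 .
\]
Then $0\preceq W\preceq I$, $\norm{\tilde R}\le1$ and $Wv=v$. The vectors $Y_k=(D_k+\alpha v)/(\alpha\beta^k)$ satisfy $Y_0=v$ and
\[
Y_{k+1}=WY_k+\tilde Rw_k+\frac{\eta e_k}{\alpha\beta^{k+1}}+\frac{\eta\nu_k}{\alpha\beta^{k+1}},\qquad
w_k:=\frac{\sqrt{2\eta\mu\beta}}{\beta^{k+1}}\,y_k .
\]
Thus $Y_k=v+Y^w_k+Y^e_k+Y^\nu_k$, where the last three sequences start at zero and solve the recursion with one forcing term each.

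The sequence $Y^w$ stays orthogonal to $v$. Since $Y^w_{k+1}=Y^w_k-\tilde R(\tilde RY^w_k-w_k)$ and $\norm{\tilde R}\le1$,
\begin{align*}
\norm{Y^w_{k+1}}^2&\le\norm{Y^w_k}^2-2\langle\tilde RY^w_k,\tilde RY^w_k-w_k\rangle+\norm{\tilde RY^w_k-w_k}^2\\
&=\norm{Y^w_k}^2-\norm{\tilde RY^w_k}^2+\norm{w_k}^2 .
\end{align*}
Hence $\norm{Y^w_k}^2\le\sum_j\norm{w_j}^2\le2\eta\mu\beta/(\beta^2-1)\le2$.

Let $\varsigma$ be the first $k$ such that a chain is outside $\mathcal B$, or $\norm{Y^e_k}+\norm{Y^\nu_k}>\frac12$, or $k=T$. For $k<\varsigma$ we have $\norm{Y_k}\le3$, and so $\norm{D_k}\le4\alpha\beta^k$. Using \eqref{eq:errs}, $\norm W\le1$ and $\sum_{k\ge0}\beta^{-k-1}=1/(\eta\mu)$, we obtain
\begin{align*}
\norm{Y^e_\varsigma}&\le12Mrt+C/\ell^3\le\tfrac14,\\
\E\norm{Y^\nu_\varsigma}^2&\le\sum_{k\ge0}\frac{C\eta^2\alpha\beta^k}{\alpha^2\beta^{2k+2}}\le\frac{C\eta}{\alpha\mu}\le\frac{C\ell}{\epsilon\sqrt T}\le\frac C{\ell^5}.
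\end{align*}
So $\norm{Y^\nu_\varsigma}\le\frac14$ with probability at least $0.9$.

On this event, suppose that both chains are in $\mathcal B$ at time $\varsigma$. Then $\varsigma=T$ and $\langle v,Y_T\rangle\ge\frac12$, so $\norm{D_T}\ge\alpha(\beta^T/2-1)$. Now $\beta^T\ge e^{\mu t/2}\ge e^{\ell/4}$, and $\alp\ge e^{-\ell/20}/(8M)$ by \eqref{eq:rel}. Hence $\norm{D_T}>1>6r$, which is impossible for two points of $\mathcal B$. So on this event one of the chains has left $\mathcal B$.
\end{proof}

The usual descent inequality charges $\eta^2$ per step for the noise, or $\eta^2T$ per block. The next lemma charges only $\eta\ell^6$ per block.

\begin{lemma}\label{lem:descent}
Let $(x_k)$ be the iterates of Algorithm 1 started at any $x_0$. Let $\varsigma$ be the first $k$ with $\norm{x_k-x_0}>r$ or $k=T$. Then
\[
\E J(x_\varsigma)-J(x_0)\le-\frac{r^2}{8t}\Big(\Prob(\norm{x_\varsigma-x_0}>r)-\frac{C\delta}\ell\Big).
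\]
\end{lemma}

\begin{proof}
Translate so that $x_0=0$. Let $b=\nabla J(0)$, $A=\nabla^2J(0)$ and $\tilde J(x)=b^\top x+\frac12x^\top Ax$. For $k<\varsigma$,
\[
x_{k+1}=x_k-\eta(b+Ax_k+e_k+\xi_k),\qquad \norm{e_k}\le Mr^2/2,
\]
where $e_k$ is determined by $x_k$. Put $e_k=0$ for $k\ge\varsigma$. Let the superscripts $+$ and $-$ denote projection on the eigenspaces of $A$ with positive and non-positive eigenvalues. Then $\tilde J(x)=\tilde J(x^+)+\tilde J(x^-)$.

\emph{Concave part.} Let $d_k=b^-+Ax_k^-+e_k^-$. By concavity,
\[
\tilde J(x^-_{k+1})-\tilde J(x^-_k)\le-\eta\langle d_k-e_k^-,\,d_k+\xi_k^-\rangle .
\]
The conditional mean of the right side is at most $-\frac\eta2\norm{d_k}^2+\frac\eta2\norm{e_k}^2$. Also $x^-_\varsigma=-\eta\sum_{k<\varsigma}(d_k+\xi_k^-)$, so
\[
\E\norm{x^-_\varsigma}^2\le2\eta^2T\,\E\sum_{k<\varsigma}\norm{d_k}^2+C\eta^2T .
\]
Together these give
\begin{equation}\label{eq:neg}
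\E\tilde J(x^-_\varsigma)\le-\frac{\E\norm{x^-_\varsigma}^2}{4t}+C(\eta+tr^4).
\end{equation}

\emph{Convex part.} Restrict all matrices to the positive eigenspaces, and let $W=I-\eta A$, so that $0\preceq W\preceq I$. For $1\le k\le\varsigma$ we have $x_k^+=u_k+z_k$, where
\[
u_k=-\eta\sum_{j<k}W^jb^+,\qquad z_k=-\eta\sum_{j<k}W^{j}(e^+_{k-1-j}+\xi^+_{k-1-j}).
\]
Note that $b^++Au_k=W^kb^+$ and $kW^k\preceq\sum_{j<k}W^j\preceq kI$. Working in an eigenbasis, we get
\[
\tilde J(u_k)=\tfrac12\langle u_k,b^++W^kb^+\rangle\le-\frac{\norm{u_k}^2}{2\eta k},\qquad
\norm{W^kb^+}\le\frac{\norm{u_k}}{\eta k}.
\]
Let $V_k=(A+(\eta k)^{-1}I)^{1/2}$. Using $\norm{u_k}\norm{z_k}\le\frac14\norm{u_k}^2+\norm{z_k}^2$ and $\norm{u_k}^2\ge\frac12\norm{x_k^+}^2-\norm{z_k}^2$, we find
\begin{equation}\label{eq:pos}
\tilde J(x_k^+)\le-\frac{\norm{u_k}^2}{2\eta k}+\frac{\norm{u_k}\norm{z_k}}{\eta k}+\frac12z_k^\top Az_k
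\le-\frac{\norm{x_k^+}^2}{8t}+2\norm{V_kz_k}^2 .
\end{equation}

Since $y(1-y)^{2j}\le1/(2j+1)$ for $y\in[0,1]$, we have $\norm{V_kW^j}^2\le2/(\eta(j+1))$ for $j<k$. For every $k\le T$, the terms $e_j$ therefore contribute at most $Cr^2\sqrt t$ to $\norm{V_kz_k}$. Let $U_k$ be the contribution of the terms $\xi_j$ to $V_kz_k$. By \eqref{eq:burk} with $q=\ell$, (F2) and $\sum_{j<T}1/(j+1)\le\ell$, we have $\norm{U_k}_\ell^2\le C\eta\ell^6$. Since $\E\max_k\norm{U_k}^2\le T^{2/\ell}\max_k\norm{U_k}_\ell^2$, it follows that
\begin{equation}\label{eq:max}
\E\max_{1\le k\le T}\norm{V_kz_k}^2\le C(\eta\ell^6+tr^4).
\end{equation}

\emph{Remainder.} We have $\norm{x_\varsigma}\le r+\eta\max_{k<T}\norm{g_k}$, and $\eta^2T\le r^2$ by \eqref{eq:rel}. Hence $\E\norm{x_\varsigma}^3\le C(r^3+\eta^3T)\le Cr^3$. Taylor's theorem and \eqref{eq:neg}--\eqref{eq:max} give
\[
\E J(x_\varsigma)-J(0)\le-\frac{\E\norm{x_\varsigma}^2}{8t}+C(\eta\ell^6+tr^4+r^3).
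\]
By \eqref{eq:rel}, each of $\eta\ell^6$, $tr^4$ and $r^3$ is at most $(r^2/t)(\delta/\ell)$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the analysis, continue the iterates beyond time $mT$ and divide time into epochs. An epoch ends when the iterate is more than $r$ away from its value at the start of the epoch, in which case we call it an \emph{exit epoch}. Otherwise it ends after $T$ steps. Among the epochs that start before time $mT$, let $X$ be the number of exit epochs. There are at most $m$ others.

Apply Lemma~\ref{lem:descent} at the start of each of these epochs and sum. Since $|J|\le1$,
\[
\E X-\frac{C\delta}\ell(\E X+m)\le\frac{16t}{r^2}.
\]
By \eqref{eq:rel}, this gives $\E X\le C\delta m/\ell$.

Call block $i$ \emph{calm} if $\norm{\theta_k-\theta_{iT}}\le3r$ for $iT\le k\le(i+1)T$. A block that shares no step with an exit epoch is covered by at most two consecutive epochs of the other kind, so it is calm. Each epoch shares steps with at most two blocks. Hence the randomly chosen block fails to be calm with probability at most $2\E X/m\le C\delta/\ell$.

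By Lemma~\ref{lem:escape} and the Markov property, the probability that the chosen block starts at a trap is at most three times as large. Let $\bar\xi$ be the average noise in the chosen block. Then $\E\norm{\bar\xi}^2\le C/T$, so $\Prob(\norm{\bar\xi}>\epsilon/2)\le C\delta/\ell$. Thus, with probability at least $1-\delta$, the chosen block is calm, it does not start at a trap, and $\norm{\bar\xi}\le\epsilon/2$.

On this event, average the Taylor expansion of $\nabla J(\theta_k)$ around $\bar\theta$ over the block. The linear terms cancel, and the average of $\nabla J(\theta_k)$ equals $(\theta_{iT}-\theta_{(i+1)T})/t-\bar\xi$. Therefore
\[
\norm{\nabla J(\bar\theta)}\le\frac{3r}t+\frac\epsilon2+\frac M2(6r)^2\le\epsilon .
\]
Finally, the ball of radius $3r$ around $\theta_{iT}$ lies within distance $6r\le\sqrt\epsilon$ of $\bar\theta$. As $\theta_{iT}$ is not a trap,
\[
\lambda_{\min}(\nabla^2J(\bar\theta))\ge-\tfrac12\sqrt\epsilon-2\bar\kappa-3Mr\ge-\sqrt\epsilon-2\bar\kappa .\qedhere
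\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{pf:lower}

\begin{proof}
Let the state $s$ be uniform on $\{-1,1\}$, let $a\sim\mathcal N(\theta,1)$, and let $c(s,a)=s+c_0(a)$ with $|c_0|\le6$. Then $F=1$ and $\Var\G\ge1$. By \eqref{eq:g} and \eqref{eq:var}, which does not depend on the normalization, at every $\theta$ we have
\begin{equation}\label{eq:lbnoise}
\E\xi^2\ge n^{-2},\qquad \norm\xi_q\le C\sqrt q .
\end{equation}
Let $N=mT$, and let $c_1>0$ be a small constant depending on $n$. Small steps are too slow on a long slope, and large steps bias the average in an asymmetric well.

\emph{Case 1: $\eta N\le c_1\epsilon^{-2}$.} Take $c_0(a)=\sin(4\epsilon a)$. Then $J'(\theta)=4\epsilon e^{-8\epsilon^2}\cos(4\epsilon\theta)$, which exceeds $\epsilon$ when $|\theta|\le1/(4\epsilon)$. For all $k\le N$ and small enough $c_1$,
\[
\E|\theta_k|\le4\epsilon\eta N+C\eta\sqrt N\le1/(8\epsilon).
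\]
By Markov's inequality, $J'(\bar\theta)>\epsilon$ with probability at least $1/2$.

\emph{Case 2: $\eta N>c_1\epsilon^{-2}$.} Now $\eta>c_1\epsilon^{3/2}\ell^4$. Put $\lambda=\eta^{1/3}\ell^2\le1$ and $\sigma=\sqrt{\eta/\lambda}$. Then
\begin{equation}\label{eq:lbscale}
\sigma=\lambda/\ell^3,\qquad \sigma^2\ge\epsilon\ell^{2/3}/C,\qquad N\eta\lambda\ge\epsilon^{-3/2}/C .
\end{equation}
Take $c_0(a)=\sqrt e\,(\frac23\sin a-\lambda\cos a)-\frac{e^2}3\sin2a$, so that
\[
J'(x)=\lambda\sin x+\tfrac23(\cos x-\cos2x).
\]
Let $\mathcal I=[-\lambda/8,\lambda/8]$ and $\varphi(x)=(J'(x)-\lambda x)\mathbf 1\{x\in\mathcal I\}$. On $\mathcal I$, Taylor's theorem gives $x^2/2\le\varphi(x)\le2x^2\le\lambda|x|/4$, and hence $|J'(x)|\ge\frac34\lambda|x|$.

Define $x_0=0$ and $x_{k+1}=x_k-\eta(\lambda x_k+\varphi(x_k)+\xi_k)$, where $\xi_k$ has the law of the noise at $x_k$. This chain agrees with $(\theta_k)$ until it leaves $\mathcal I$. Write $x_k=y_k-b_k$, where $y_0=b_0=0$ and
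\[
y_{k+1}=(1-\eta\lambda)y_k-\eta\xi_k,\qquad b_{k+1}=(1-\eta\lambda)b_k+\eta\varphi(x_k)\ge0 .
\]
By \eqref{eq:burk} and \eqref{eq:lbnoise}, $\norm{y_k}_q\le Cq^{3/2}\sigma$. Also $\norm{b_k}_q\le\lambda^{-1}\max_{j<k}\norm{\varphi(x_j)}_q\le\frac14\max_{j<k}\norm{x_j}_q$. Induction on $k$, followed by $\varphi(x)\le2x^2$, gives
\[
\norm{x_k}_q\le Cq^{3/2}\sigma,\qquad \norm{b_k}_4\le C\sigma^2/\lambda=C\sigma/\ell^3 .
\]
Markov's inequality with $q=4\ell$ yields $\Prob(x_k\notin\mathcal I)\le\epsilon^4$. So with probability at least $1-\sqrt\epsilon$, the two chains agree and stay in $\mathcal I$ up to time $N$.

Let $k_0=\lceil1/(\eta\lambda)\rceil$. For $k\ge k_0$, \eqref{eq:lbnoise} gives $\E y_k^2\ge\sigma^2/C$, and hence $\E x_k^2\ge\sigma^2/C$. It follows that
\[
\E\varphi(x_k)\ge\tfrac12\big(\E x_k^2-64\,\E x_k^4/\lambda^2\big)\ge\sigma^2/C .
\]
Therefore $\E b_k\ge\sigma^2/(C\lambda)$ for $k\ge2k_0$. By \eqref{eq:lbscale}, $2k_0\le N/8$. So in at least half of the blocks, at least half of the indices are at least $2k_0$.

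Fix such a block, and denote averages over it by bars. Since $\E\bar y=0$,
\[
\norm{\bar x}_2\ge\E\bar b\ge\sigma^2/(C\lambda),\qquad\text{and so}\qquad \norm{\bar b}_4\le C\norm{\bar x}_2 .
\]
The variable $\bar y$ is a linear combination of the $\xi_j$ with deterministic weights. By \eqref{eq:burk} and \eqref{eq:lbnoise},
\[
\norm{\bar y}_4\le C\norm{\bar y}_2\le C(\norm{\bar x}_2+\norm{\bar b}_2).
\]
Hence $\norm{\bar x}_4\le C\norm{\bar x}_2$. By \eqref{eq:pz}, $|\bar x|\ge\sigma^2/(C\lambda)$ with probability at least $1/C$. If the chains also agree and stay in $\mathcal I$, then $|J'(\bar\theta)|\ge\sigma^2/C$, which exceeds $\epsilon$ for small $\epsilon$ by \eqref{eq:lbscale}.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For linear softmax and Gaussian policies, the noise that policy gradient needs in order to leave a saddle point is supplied by the likelihood ratio method itself. Plain REINFORCE with a leave-one-out baseline finds an $\epsilon$-SOSP with $\tilde O(\epsilon^{-3.5})$ trajectories in every dimension, and this exponent is exact for the algorithm. For other smooth policies, it can linger at strict saddles only near singular points of the parameterization. We leave open whether the same holds with a learned critic, and whether variance-reduced first-order methods reach $\tilde O(\epsilon^{-3})$ on their own noise.

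\appendix
\section{Probabilistic inequalities used in the proofs}
\label{app}

\paragraph{Martingale moments.} Let $(d_j)$ be martingale differences in a Hilbert space and let $q\ge2$. Burkholder's inequality \cite{burkholder} states that $\norm{\sum_jd_j}_q\le(q-1)\norm{(\sum_j\norm{d_j}^2)^{1/2}}_q$. With Minkowski's inequality, this gives
\begin{equation}\label{eq:burk}
\Big\lVert\sum_jd_j\Big\rVert_q\le q\Big(\sum_j\norm{d_j}_q^2\Big)^{1/2}.
\end{equation}

\paragraph{Maximal coupling.} In a maximal coupling $(\omega,\omega')$ of laws $P$ and $P'$, the marginals on the event $\omega\ne\omega'$ are $(P-P')_+$ and $(P'-P)_+$. Hence, for every vector-valued function $\Phi$,
\begin{equation}\label{eq:maxc}
\E\norm{\Phi(\omega)-\Phi(\omega')}^2\le2\int\norm\Phi^2\,d|P-P'| .
\end{equation}

\paragraph{Paley--Zygmund inequality.} If $0<\norm Z_4<\infty$, then
\begin{equation}\label{eq:pz}
\Prob\big(|Z|\ge\tfrac12\norm Z_2\big)\ge\tfrac9{16}\,\norm Z_2^4/\norm Z_4^4 .
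\end{equation}

\end{document}
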